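# The Memory Cost of Least-Squares Regression on Sparse Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear function of $D$ features can be stored in $O(k\log D/\epsilon^2)$ random projections and still be evaluated within $\epsilon$ at every $k$-sparse input. We determine when it can also be *learned* in small space. For designs with condition number $\kappa$ and evenly used features, the answer is governed by
$$\mathcal K=k^{\sqrt\kappa\,\ln(1/\epsilon)}.$$
A staged form of compressed regression reaches worst-case error $\epsilon$ with $\mathcal K^{O(1)}\log^2D$ bits and $\mathcal K^{O(1)}D\log D$ samples, without knowing the sparsifying basis. Conversely, no algorithm succeeds with $\min\{\mathcal K,D\}^{o(1)}$ bits and $D\min\{\mathcal K,D\}^{o(1)}$ samples, even on independent, noiseless samples in a known basis. At a small fixed error and a nearly linear sample size, subpolynomial memory is therefore possible exactly when $\sqrt\kappa\log k=o(\log D)$.

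---

Random projections let a learner work with far fewer parameters than there are features. Maillard and Munos (2009) analyzed least squares on projected features and bounded its average error under the sampling distribution. Fard et al. (2012) asked for a guarantee at every input, so that the predictor remains valid when the distribution changes. They proved that for sparse inputs such a compressed predictor exists, and proposed to find it by compressed ordinary least squares (COLS). As we show below, COLS does not in general find it. This leaves open whether *any* learner can do so while keeping a state much smaller than the weight vector.

Existing small-memory learners do not settle the question. Steinhardt and Duchi (2015) treat sparse weight vectors, whereas here only the inputs are sparse. The sketch of Tai et al. (2018) recovers the large weights of a regularized model. Its size is polynomial in the inverse regularization strength, which would have to exceed $D$ in our setting. The memory lower bounds of Raz (2016) and of Sharan, Sidford, and Valiant (2019) concern dense samples and recovery of the whole parameter vector.

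The closest results come from comparisons of classical and quantum linear algebra. When entries of a sparse matrix can be queried at will, evaluating a function of the matrix has classical cost exponential in its approximate degree (Gharibian and Le Gall 2022; Montanaro and Shao 2024). Zhao et al. (2026) prove nearly linear memory lower bounds for streamed sparse systems of polylogarithmic condition number; see also Chakrabarti et al. (2026). To our knowledge, those streaming bounds rely on samples that are correlated in time, so that two communicating players can take long turns simulating the learner.

We give upper and lower bounds that match up to the constant in the exponent, jointly in the sparsity, the condition number and the accuracy. The upper bound also applies to a fixed design read in arbitrary order. The lower bound holds for i.i.d. samples, where there are no long turns to exploit. Its main ingredient is a new estimate of how a small-memory algorithm reacts when a few possible samples are withheld from it.

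## Notations and Sparsity Assumption

Vectors and matrices are written in bold, and $\|\cdot\|$ is the Euclidean or operator norm. For an orthonormal basis $\mathbf\Psi$ of $\mathbb R^D$, the sparse space is
$$\mathcal X=\{\mathbf x=\mathbf\Psi\mathbf z:\ \|\mathbf z\|_0\le k,\ \|\mathbf z\|\le1\}.$$
A distribution on $\mathcal X$ is *$(k,\kappa)$-spread* if $\mathbf A=D\,\mathbb E[\mathbf x\mathbf x^T]$ satisfies
$$\kappa^{-1}\mathbf I\preceq\mathbf A\preceq\mathbf I,\qquad\text{and}\qquad \Pr(z_a\ne0)\le k/D\ \text{ for every feature }a. \tag{1}$$
Since $k$ is only an upper bound on the sparsity, uneven feature frequencies can be accommodated by increasing it.

Samples are i.i.d. pairs $(\mathbf x,y)$ with $y=\mathbf x^T\mathbf w+\eta$ and $\|\mathbf w\|\le1$. The noise $\eta$ is independent of $\mathbf x$, with mean zero and variance at most $\nu^2/D$, where $\nu\le D$. The target has mean square at most $1/D$, so $\nu$ measures the noise on the scale of the signal.

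A *learner with $S$ bits* reads $n$ samples once and retains $S$ bits between samples. Its final state determines a predictor $\hat f$. It is *$\epsilon$-accurate* if, for every such problem with a $(k,\kappa)$-spread design,
$$\sup_{\mathbf x\in\mathcal X}|\hat f(\mathbf x)-\mathbf x^T\mathbf w|\le\epsilon$$
with probability at least $9/10$. In the lower bounds, the learner also has unlimited computation, the index of the current sample, and a free read-only random string.

## Random Projections and Worst-Case Error

We use the following version of Theorem 2 of Fard et al. (2012), in which the projection has a short description.

**Lemma 1.** *There is a constant $C$ with the following property for $\xi,\delta\in(0,1/2)$. Let $d\ge C\xi^{-2}\log(D/\delta)$, and let $\mathbf\Phi\in\{\pm d^{-1/2}\}^{D\times d}$ have unbiased, $\lceil C\log(D/\delta)\rceil$-wise independent entries. For each fixed $\mathbf v$, with probability at least $1-\delta$,*
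$$\sup_{\mathbf x\in\mathcal X}|\mathbf x^T\mathbf\Phi\mathbf\Phi^T\mathbf v-\mathbf x^T\mathbf v|\le\xi\sqrt k\,\|\mathbf v\|.$$

All proofs are in the appendix.

Thus $\mathbf\Phi^T\mathbf w$ is a good compressed weight vector, but COLS computes a different one. Take the design $\mathbf X=\mathbf I$, no noise, $\mathbf w=\mathbf e_1$ and a Gaussian projection. COLS predicts $\mathbf e_1^T\mathbf\Phi\mathbf\Phi^\dagger\mathbf e_1$ at the input $\mathbf e_1$. This has mean $d/D$, while the correct value is $1$.

This example is consistent with Theorem 4 of Fard et al., where the projection bias is multiplied by $\sqrt n\,\|(\mathbf X\mathbf\Phi)^\dagger\|$. That factor is of order $\sqrt d$ here, and it is missing from the simplified trade-off stated after their theorem.

## Staged Compressed Least-Squares

We run a Chebyshev iteration and store each gradient under a fresh projection. A decoded gradient has a small error in every coordinate, which adds up to a large Euclidean error and would ruin the next projection. The error cannot be removed by thresholding coordinates, because the basis is unknown. We threshold the *predictions* instead.

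Let $L=\lceil\frac12\sqrt\kappa\ln(4/\epsilon)\rceil$. Let $1/\beta_0,\dots,1/\beta_{L-1}$ be the roots of the degree-$L$ Chebyshev polynomial of the interval $[1/\kappa,1]$. Put
$$\zeta=\frac{\epsilon}{2L(40k)^L},\qquad \vartheta_0=0,\qquad \vartheta_{s+1}=\beta_s(5k\vartheta_s+\zeta),$$
and $\tau_s(t)=\operatorname{sign}(t)\max\{|t|-\vartheta_s,0\}$.

Start from $\hat f_0=0$. Stage $s$ draws a new $\mathbf\Phi_s$ as in Lemma 1, reads $m$ new samples, and computes
$$\boldsymbol\theta_s=\frac Dm\sum_{i=1}^m\big(y_i-\tau_s(\hat f_s(\mathbf x_i))\big)\mathbf\Phi_s^T\mathbf x_i,\qquad \hat f_{s+1}(\mathbf x)=\hat f_s(\mathbf x)+\beta_s\mathbf x^T\mathbf\Phi_s\boldsymbol\theta_s. \tag{2}$$
The output is $\hat f_L$. Inputs enter only through their projections, and $\mathbf\Psi$ is never used.

**Theorem 2.** *Let $k,\kappa\ge2$ and $\epsilon\le1/2$. For suitable $m$ and $d$, procedure (2) is $\epsilon$-accurate with*
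$$S\le(1+\nu^2)\,\mathcal K^{O(1)}\log^2D,\qquad n\le(1+\nu^2)\,\mathcal K^{O(1)}D\log D.$$
*The memory bound includes the descriptions of the projections.*

*Alternatively, let a fixed data set of size $n$ have a $(k,\kappa)$-spread empirical distribution, an OLS solution with $\|\mathbf w_{\rm ols}\|\le1$, and mean squared residual at most $\nu^2/D$. Use one pass, in any order, for each stage. Then $\sup_{\mathcal X}|\hat f_L(\mathbf x)-\mathbf x^T\mathbf w_{\rm ols}|\le\epsilon$ with probability at least $9/10$, using $(1+\nu^2)\mathcal K^{O(1)}\log^2(nD)$ bits.*

## Memory Lower Bound for Independent Samples

Each stage of (2) may multiply the error by a factor of order $k$. The next theorem shows that no other learner avoids the resulting cost.

**Theorem 3.** *There are absolute constants $c>0$, $\kappa_0$ and $D_0$ such that the following holds for $D\ge D_0$, $3\le k\le D$, $\kappa\ge\kappa_0$ and $\epsilon\le1/400$. Even when $\mathbf\Psi=\mathbf I$ and there is no noise, every $\epsilon$-accurate learner satisfies*
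$$\max\{S,\ n/D\}\ge\min\{\mathcal K,D\}^{c}.$$
*Moreover, for each $\gamma\in(0,1/4)$ there are $c_\gamma,C_\gamma>0$ such that $S\ge D^{1/4-\gamma}$ whenever $D\ge C_\gamma$, $\mathcal K\ge D^{C_\gamma}$ and $n\le D^{1+c_\gamma}$.*

Theorems 2 and 3 immediately locate the threshold.

**Corollary 4.** *Fix $\epsilon\le1/400$ and $\nu\ge0$, and let $k\ge3$ and $\kappa\ge\kappa_0$ depend on $D$. An $\epsilon$-accurate learner with $D^{o(1)}$ bits and $D^{1+o(1)}$ samples exists if and only if $\sqrt\kappa\log k=o(\log D)$.*

### A Hard Streaming Problem

The hard regression problems encode Forrelation (Aaronson and Ambainis 2015). Each input bit is split into shares, as in the two-party problem of Girish, Raz, and Tal (2021).

Let $N$ be a power of two, and let $\mathbf H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix. A *table* $g$ assigns a sign $g_i$ to each of $2Nb$ *cells*. The cells form $N$ left groups and $N$ right groups, each of size $b$. For a group $G$, let $u_G=\prod_{i\in G}g_i$. Collect the left parities in $\mathbf u$ and the right parities in $\mathbf u'$, and set
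$$\Gamma(g)=\frac1N\mathbf u^T\mathbf H\mathbf u'\in[-1,1].$$

Each pair $(i,g_i)$ is announced at the times of an independent Poisson process of rate one. Successive announcements are therefore i.i.d. A *machine with $S$ bits* has $2^S$ states. Its state evolves as a function of the current state, the announcements, the clock and a random string.

**Theorem 5.** *Fix $\gamma\in(0,1/4)$ and $b=\lceil60/\gamma\rceil$. Suppose a machine with $S\le N^{1/4-\gamma}$ bits listens for time $R=N^{1/(2b)}$ and outputs $\hat\Gamma\in[-1,1]$. Then*
$$\max_g\ \mathbb E|\hat\Gamma-\Gamma(g)|\ge\frac13-O(N^{-\gamma/2}).$$

Implied constants in this theorem and the next lemma depend on $\gamma$.

### Withholding Cells

Fix the random string. Let $F_g(U)$ be the expected output when all announcements of the cells in $U$ are withheld. For a left group $G$ and a right group $G'$, define
$$\Delta_g(G,G')=\sum_{U\subseteq G\cup G'}(-1)^{|U|}F_g(U).$$
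This isolates the part of the output that depends on all $2b$ cells jointly.

**Lemma 6.** *Under the assumptions of Theorem 5, every table $g$ satisfies*
$$\sum_{G,G'}|\Delta_g(G,G')|=O(N^{1/2-\gamma/2}).$$

Every cell is announced about $R$ times, so the lemma cannot rest on cells going unseen. The reason is instead that a short state can respond noticeably to only a few groups in each time interval. For all other groups, the small effects of the $b$ cells multiply and become negligible. Withholding a cell may itself draw the machine's attention to its group, and we control this with two stopping times.

## Discussion

Storing a uniformly accurate predictor and learning one have very different costs. Storage takes $O(k\log D/\epsilon^2)$ numbers, whatever the design. At constant $k$, $\kappa$, $\epsilon$ and $\nu$, learning takes $O(\log^2D)$ bits and $O(D\log D)$ samples. With $k=3$ and $\kappa$ of order $\log^2D$, it takes polynomial memory or polynomially more samples. The same happens at a constant condition number when $k=D^{\Omega(1)}$. Sparsity of the inputs is therefore essential to worst-case compressed learning, as Fard et al. anticipated.

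Theorem 5 also gives an exponential separation between classical and quantum memory on an i.i.d. stream, by the phase accumulation idea of Zhao et al. (2026). For a time $t$, multiply the amplitude indexed by a left group by $e^{\mathrm i\pi/t}$ whenever a negative cell of that group is announced. The accumulated angle has mean $\pi$ times the number of negative cells and variance at most $\pi^2b/t$. This applies $\operatorname{diag}(\mathbf u)$ with root mean square error at most $\pi\sqrt{b/t}$, and the right groups are handled in the same way. Constantly many Hadamard tests of the product in (7) below then estimate $\Gamma$ to any fixed accuracy, with $\log_2N+O(1)$ qubits and constant listening time.

The constants in our two exponents are far apart, and we do not know whether $D^{1/4-\gamma}$ can be raised to $D^{1-\gamma}$ for i.i.d. samples. Theorem 2 also uses the bound on feature frequencies in (1). Designs with a few very frequent features of small magnitude remain to be understood.

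## Appendix

*Proof of Lemma 1.* We use the Johnson–Lindenstrauss lemma with limited independence (Clarkson and Woodruff 2009; Kane, Meka, and Nelson 2011). It states that, for an absolute constant $C'$, if $d\ge C'\xi^{-2}\log(1/\delta')$ and the signs are $\lceil C'\log(1/\delta')\rceil$-wise independent, then $\mathbf\Phi^T$ preserves the squared norm of a fixed vector within a factor $1\pm\xi$, with probability at least $1-\delta'$.

Apply this with $\delta'=\delta/(2D)$ to the vectors $\boldsymbol\psi_a\pm\mathbf v/\|\mathbf v\|$, where $\boldsymbol\psi_a$ are the columns of $\mathbf\Psi$. Polarization gives $|\boldsymbol\psi_a^T(\mathbf\Phi\mathbf\Phi^T-\mathbf I)\mathbf v|\le\xi\|\mathbf v\|$ for all $a$. The lemma follows because $\|\mathbf z\|_1\le\sqrt k$ on $\mathcal X$. □

*Proof of Theorem 2.* **The exact iteration.** The polynomial $p(t)=\prod_s(1-\beta_st)$ equals
$$T_L\!\left(\frac{\kappa+1-2\kappa t}{\kappa-1}\right)\Big/\,T_L\!\left(\frac{\kappa+1}{\kappa-1}\right).$$
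On $[1/\kappa,1]$ it is bounded in absolute value by $2e^{-2L/\sqrt\kappa}\le\epsilon/2$. Its leading coefficient gives $\prod_s\beta_s\le2^{L-1}(2\kappa/(\kappa-1))^L\le8^L$. Also, every $\beta_s\ge1$.

Define $\mathbf w_0=0$ and $\mathbf w_{s+1}=\mathbf w_s+\beta_s\mathbf A(\mathbf w-\mathbf w_s)$. Since $\|\mathbf I-\beta_s\mathbf A\|\le\beta_s$, we have
$$\|\mathbf w-\mathbf w_s\|\le8^L,\qquad \|\mathbf w-\mathbf w_L\|\le\epsilon/2,\qquad \vartheta_L\le L(40k)^L\zeta=\epsilon/2.$$
It suffices to prove by induction that
$$\sup_{\mathbf x\in\mathcal X}|\hat f_s(\mathbf x)-\mathbf x^T\mathbf w_s|\le\vartheta_s. \tag{3}$$

**Sampling.** Put $V=(1+\nu^2)64^L$ and $\delta=1/(40L)$, and take
$$m=\left\lceil D\max\{9V/(\zeta^2\delta),\ 3\ln(D/\delta)\}\right\rceil.$$
For the samples of stage $s$, let $\mathbf v^\circ=\frac Dm\sum_i(y_i-\mathbf x_i^T\mathbf w_s)\mathbf x_i$. Each of the following fails with probability at most $\delta$:

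(a) $\frac Dm\sum_i|z_{ia}|\le2\sqrt k$ for all $a$;

(b) $\|\mathbf v^\circ-\mathbf A(\mathbf w-\mathbf w_s)\|\le\zeta/3$;

(c) $\frac Dm\sum_i(|y_i|+|\mathbf x_i^T\mathbf w_s|)^2\le10V/\delta$.

For (a), Cauchy–Schwarz and (1) give $\mathbb E|z_a|\le\sqrt k/D$, and we apply Chernoff's bound and a union bound. The left side of (b) has mean square at most $(D^2/m)\,\mathbb E(y-\mathbf x^T\mathbf w_s)^2\le DV/m$. The left side of (c) has mean at most $10V$. Markov's inequality gives both claims.

**One stage.** Assume (3) at stage $s$. On $\mathcal X$, soft thresholding gives
$$|\tau_s(\hat f_s(\mathbf x))|\le|\mathbf x^T\mathbf w_s|,\qquad |\tau_s(\hat f_s(\mathbf x))-\mathbf x^T\mathbf w_s|\le2\vartheta_s.$$
Write $r_i=y_i-\tau_s(\hat f_s(\mathbf x_i))$ and $\mathbf v=\frac Dm\sum_ir_i\mathbf x_i$, so that $\boldsymbol\theta_s=\mathbf\Phi_s^T\mathbf v$. By (a), every $\mathbf x\in\mathcal X$ has $\frac Dm\sum_i|\mathbf x^T\mathbf x_i|\le2k$. Hence
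$$|\mathbf x^T(\mathbf v-\mathbf v^\circ)|\le4k\vartheta_s.$$
For a unit vector $\mathbf t$, condition (a) also gives
$$\frac Dm\sum_i(\mathbf t^T\mathbf z_i)^2\le\frac Dm\sum_i\|\mathbf z_i\|_1\sum_a|z_{ia}|t_a^2\le2k.$$
Cauchy–Schwarz and (c) now yield $\|\mathbf v\|^2\le20kV/\delta$.

The vector $\mathbf v$ is independent of $\mathbf\Phi_s$. By Lemma 1, a projection size $d=O(k^2V\log(D/\delta)/(\zeta^2\delta))$ makes the projection error at most $\zeta/3$ on $\mathcal X$, except with probability $\delta$.

Round each coordinate of each increment of $\boldsymbol\theta_s$ to a multiple of $\zeta/(3m\sqrt{Dd})$. Since $\|\mathbf\Phi_s\|\le\sqrt D$, this changes $\mathbf x^T\mathbf\Phi_s\boldsymbol\theta_s$ by at most $\zeta/3$. The error after the stage is at most
$$\vartheta_s+\beta_s(4k\vartheta_s+\zeta)\le\vartheta_{s+1}.$$
This proves (3), with total failure probability at most $4L\delta=1/10$.

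**Resources.** Under (c), all partial sums in (2) have coordinates of size $O(D\sqrt{V/\delta})$. Each of the $Ld$ stored numbers therefore needs $O(\log(Dmd))$ bits. Each projection has a seed of $O(\log(D/\delta)\log(Dd))$ bits. The stated bounds follow because $L$, $64^L$ and $1/\zeta$ are all $\mathcal K^{O(1)}$.

For a fixed data set, take $\mathbf w=\mathbf w_{\rm ols}$ and $m=n$. Conditions (a) and (c) hold deterministically, and the normal equations make the left side of (b) zero. The rest of the proof is unchanged. □

*Proof of Lemma 6.* Assume $N$ is large. Set
$$q=N^{-\gamma/10},\qquad B=\lceil R/q\rceil,\qquad \varrho=2^{-S}N^{-4}.$$
Since $R\le N^{\gamma/120}$, we may assume $Bq^2\le1$ and $e^{2bq}\le2$.

Divide time into $B$ blocks of length $q$. Let $p_j^W(\sigma,\sigma')$ be the probability of moving from state $\sigma$ to state $\sigma'$ during block $j$ when the cells in $W$ are withheld. A path $\pi=(\sigma_0,\dots,\sigma_B)$ from the initial state has probability $P^W(\pi)=\prod_jp_j^W(\sigma_{j-1},\sigma_j)$. We omit the states when they are clear. The output is a function of $\sigma_B$ bounded by one, so
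$$|\Delta_g(G,G')|\le\sum_\pi\Big|\sum_{U\subseteq G\cup G'}(-1)^{|U|}P^U(\pi)\Big|. \tag{4}$$

**Step 1: a transition responds to few groups.** Fix $j$, $W$, $\sigma$ and $\sigma'$. Let $U$ be a set of at most $2b$ cells disjoint from $W$. Withholding $U$ as well changes the law of the block by the density
$$Z_U=e^{q|U|}\,\mathbf 1\{\text{no cell of }U\text{ is announced in the block}\}.$$
This has mean one and lies in $[0,2]$. In particular, $p_j^{W\cup U}\le2p_j^W$. The densities of pairwise disjoint sets are independent.

Suppose $p_j^W\ge\varrho$. Choose a maximal pairwise disjoint family $U_1,\dots,U_r$ of such sets satisfying $|p_j^{W\cup U_l}-p_j^W|>q^2p_j^W$. Let $\mathcal E$ be the event that the block leads from $\sigma$ to $\sigma'$. With suitable signs, $Y=\sum_l\pm(Z_{U_l}-1)$ has $\mathbb E[Y\mid\mathcal E]\ge rq^2$. Jensen's inequality and Hoeffding's lemma give
$$rq^4\le\ln\mathbb E[e^{q^2Y}\mid\mathcal E]\le rq^4/2+\ln(1/\varrho).$$

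Let $\mathcal F_j^W=\mathcal F_j^W(\sigma,\sigma')$ be the set of groups meeting $U_1\cup\dots\cup U_r$. If $p_j^W<\varrho$, let it be empty. In both cases,
$$|\mathcal F_j^W|\le J:=4b\,q^{-4}\ln(1/\varrho).$$
By maximality, if $U$ also avoids the groups in $\mathcal F_j^W$, then
$$p_j^W<\varrho\qquad\text{or}\qquad|p_j^{W\cup U}-p_j^W|\le q^2p_j^W. \tag{5}$$

Now fix $G$ and $G'$. Call $G'$ *quiet* at a transition in block $j$ if
$$|p_j^{W\cup\{i\}}-p_j^W|\le3q^2p_j^W+2\varrho\quad\text{for all }W\subseteq G\cup G',\ i\in G'\setminus W. \tag{6}$$
Define quietness of $G$ symmetrically. We have two sufficient conditions:

- If neither group is in $\mathcal F_j^\emptyset$, both are quiet.
- If $G'\notin\mathcal F_j^{W_0}$ for every $W_0\subseteq G$, then $G'$ is quiet.

To check them, apply (5) with base set $\emptyset$ or $W\cap G$, respectively. The two probabilities in (6) are then either both below $2\varrho$, or both within a factor $1\pm q^2$ of the base probability.

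Call a path *quiet* for $(G,G')$ if one of the two groups is quiet at all its transitions. Otherwise call it *loud*. This classification does not depend on $U$ in (4).

**Step 2: quiet paths.** Let $\mathsf D_{j,i}$ be the operation of withholding cell $i$ in block $j$. These operations commute, and
$$1-\prod_j\mathsf D_{j,i}=\sum_j(1-\mathsf D_{j,i})\prod_{j'<j}\mathsf D_{j',i}.$$
Multiplying over $i\in G\cup G'$ gives
$$\sum_U(-1)^{|U|}P^U(\pi)=\sum_{\phi:G\cup G'\to[B]}\ \prod_{j=1}^B\delta_j^\phi,\qquad \delta_j^\phi=\sum_{U\subseteq I_j}(-1)^{|U|}p_j^{W_j\cup U},$$
where $I_j=\phi^{-1}(j)$ and $W_j=\{i:\phi(i)>j\}$.

Couple the terms of $\delta_j^\phi$ by using the same announcements before withholding. They cancel unless every cell of $I_j$ is announced in the block. Thus, for every $\sigma$,
$$\sum_{\sigma'}|\delta_j^\phi(\sigma,\sigma')|\le(2q)^{|I_j|}.$$
Suppose $I_j$ is a single cell of $G'$, and restrict this sum to transitions at which $G'$ is quiet. Then (6) improves the bound to $3q^2+2N^{-4}\le(2q)^2$.

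For fixed $\phi$, sum over the paths on which $G'$ is always quiet, starting from the last block. The result is at most the product of these bounds.

Next, group the maps $\phi$ by the partition formed by their nonempty fibers. A fiber $I$ can be placed in at most $B$ blocks, so it contributes a factor of at most $2qB\le4R$. If it meets $G'$, it contributes at most
$$B(2q)^{\max\{|I|,2\}}\le4R\,(2q)^{|I|/2}.$$
There are $O(1)$ partitions, and the fibers meeting $G'$ contain at least $b$ cells in total. The case in which $G$ is always quiet is symmetric. Quiet paths therefore contribute
$$O(R^{2b}q^{b/2})=O(N\cdot N^{-3})$$
to (4), and $O(1)$ after summing over all $N^2$ pairs.

**Step 3: loud paths.** It remains to bound $\sum_{G,G'}\sum_UP^U(\text{loud for }G,G')$.

Under $P^U$, the paths containing a transition with $p_j^U<2\varrho$ have total probability at most $2BN^{-4}$. Their contribution over all $G,G',U$ is $o(1)$, and we discard them. On the remaining paths, $p_j^W\ge\varrho$ for every $j$ and every $W\subseteq U$.

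On a loud path, some $\mathcal F_j^\emptyset$ contains $G$ or $G'$. Let $j_1$ be the first such block. At the cost of a factor two, assume that $G\in\mathcal F_{j_1}^\emptyset$. Since $G'$ is not always quiet, there is a first block $j_2\ge j_1$ with
$$G'\in\bigcup_{W_0\subseteq G}\mathcal F_{j_2}^{W_0}.$$
Put $W=U\cap G$. By Step 1,
$$p_j^U\le\begin{cases}(1+q^2)\,p_j^\emptyset,&j<j_1,\\ 2p_j^\emptyset,&j=j_1,\\ (1+q^2)\,p_j^W,&j_1<j<j_2,\\ 2p_j^W,&j=j_2>j_1.\end{cases}$$

Let $\tilde P^{W,j_1}$ be the law of the chain that withholds nothing through block $j_1$ and withholds $W$ afterwards. The prefix of the path ending at $j_2$ is at most $4(1+q^2)^B\le4e$ times as likely under $P^U$ as under $\tilde P^{W,j_1}$. Both $j_1$ and $j_2$ are stopping times, so for fixed $j_1$ these prefixes define disjoint events. Summing over them bounds the probability in question by
$$4e\sum_{j_1}\tilde P^{W,j_1}\big(G\in\mathcal F_{j_1}^\emptyset,\ G'\in\mathcal F(G)\big),\qquad \mathcal F(G)=\bigcup_j\bigcup_{W_0\subseteq G}\mathcal F_j^{W_0}.$$

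The law $\tilde P^{W,j_1}$ does not depend on $G'$, and $|\mathcal F(G)|\le2^bBJ$ on every path. The sum of the displayed probabilities over $G'$ is therefore at most
$$2^bBJ\ \tilde P^{W,j_1}(G\in\mathcal F_{j_1}^\emptyset)=2^bBJ\ P^\emptyset(G\in\mathcal F_{j_1}^\emptyset).$$
The probabilities on the right sum to at most $J$ over $G$. There are $B$ choices of $j_1$ and $4^b$ patterns for $U$. Loud paths thus contribute $O((BJ)^2)$ in total. Finally,
$$BJ=O(N^{1/4-\gamma}Rq^{-5})=O(N^{1/4-\gamma/2+\gamma/120}),$$
which proves the lemma. □

*Proof of Theorem 5.* We pass from second derivatives to indistinguishability by the method of Raz and Tal (2019), using Gaussian interpolation as in Bansal and Sinha (2021).

Fix the random string. For $\boldsymbol\mu\in[-1,1]^{2N}$, draw $g$ with density $\prod_G(1+\mu_Gu_G)$ relative to the uniform distribution, where the product runs over all groups. Let $\Lambda(\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}F_g(\emptyset)$. Then
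$$\partial_G\partial_{G'}\Lambda=\mathbb E_{\rm unif}\Big[u_Gu_{G'}F_g(\emptyset)\prod_{G''\ne G,G'}(1+\mu_{G''}u_{G''})\Big].$$
For nonempty $U\subseteq G\cup G'$, the value $F_g(U)$ does not depend on the signs in $U$, so substituting it for $F_g(\emptyset)$ gives zero. We may therefore replace $F_g(\emptyset)$ by $\Delta_g(G,G')$. Since $1-\mu^2\le2(1\pm\mu)$, Lemma 6 gives
$$\sum_{G,G'}(1-\mu_G^2)(1-\mu_{G'}^2)\,|\partial_G\partial_{G'}\Lambda|\le4\,\mathbb E_{\boldsymbol\mu}\sum_{G,G'}|\Delta_g(G,G')|=O(N^{1/2-\gamma/2}).$$

For $t\in[-1,1]$, let $\boldsymbol\xi,\boldsymbol\xi'$ be jointly Gaussian standard vectors with $\mathbb E[\boldsymbol\xi\boldsymbol\xi'^T]=t\mathbf H$. Put $\boldsymbol\mu=(\tanh\boldsymbol\xi,\tanh\boldsymbol\xi')$, and let $\mathbb E_t$ denote expectation under the resulting law. Gaussian integration by parts gives, for $|t|<1$,
$$\frac{d}{dt}\mathbb E_t\Lambda=\sum_{G,G'}H_{GG'}\,\mathbb E_t\big[(1-\mu_G^2)(1-\mu_{G'}^2)\,\partial_G\partial_{G'}\Lambda\big].$$
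Every entry of $\mathbf H$ has magnitude $N^{-1/2}$. Integrating in $t$ and averaging over the random string, we obtain
$$|\mathbb E_1\hat\Gamma-\mathbb E_{-1}\hat\Gamma|=O(N^{-\gamma/2}).$$

Let $a_l$ be the coefficients of $\tanh$ in the orthonormal Hermite basis. They vanish for even $l$, and
$$a_1=\mathbb E\cosh^{-2}\xi\ge\mathbb Ee^{-\xi^2}=3^{-1/2}.$$
Hence
$$\mathbb E_1\Gamma=\frac1N\sum_{G,G'}\ \sum_{l\text{ odd}}a_l^2H_{GG'}^{\,l+1}\ge a_1^2\ge\frac13,$$
and likewise $\mathbb E_{-1}\Gamma\le-1/3$. Under one of the two laws, the mean of $|\hat\Gamma-\Gamma|$ is at least $1/3-O(N^{-\gamma/2})$. The same then holds for some table. □

*Proof of Theorem 3.* We encode a product of orthogonal matrices in a linear system, following the damped clock construction of Harrow, Hassidim, and Lloyd (2009).

**The design.** Let $N=2^r$ and $h=\lfloor\log_2(k-1)\rfloor\ge\frac12\log_2k$. The matrix $\mathbf H$ is a tensor power, so it is a product of $\lceil r/h\rceil$ orthogonal matrices with at most $2^h\le k-1$ nonzero entries in each row and column. Each of $\operatorname{diag}(\mathbf u)$ and $\operatorname{diag}(\mathbf u')$ is a product of $b$ diagonal matrices whose entries are the signs of individual cells. Thus, with $M=3\lceil r/h\rceil+2b$,
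$$\Gamma(g)=\mathbf e_1^T\mathbf H\operatorname{diag}(\mathbf u)\mathbf H\operatorname{diag}(\mathbf u')\mathbf H\mathbf e_1=\mathbf e_1^T\mathbf Q_M\cdots\mathbf Q_1\mathbf e_1. \tag{7}$$
Suppose that $\kappa\ge144$ and
$$(3r+2b+2)N\le D,\qquad M\le M_0:=\tfrac1{24}\sqrt\kappa\ln(1/\epsilon). \tag{8}$$

Put $\lambda=6/\sqrt\kappa$ and $\rho=1-\lambda$. Split $\mathbf w$ into blocks $\mathbf w^{(0)},\dots,\mathbf w^{(M)}\in\mathbb R^N$, a coordinate $w^*$, and padding coordinates. Consider the equations
$$\mathbf w^{(0)}=\tfrac12\sqrt\lambda\,\mathbf e_1,\qquad \mathbf w^{(l)}-\rho\mathbf Q_l\mathbf w^{(l-1)}=0\quad(1\le l\le M),\qquad \sqrt\lambda\,w^*-w_1^{(M)}=0,$$
together with $w_a=0$ for each padding coordinate. Write this square system as $\mathbf T\mathbf w=\mathbf c$. A sample is a uniformly random row of $\mathbf T/2$, labeled by the corresponding entry of $\mathbf c/2$.

Every row and column of $\mathbf T$ has at most $k$ nonzero entries. Its diagonal and off-diagonal parts each have norm at most one, so $\|\mathbf T\|\le2$.

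To bound the inverse, solve the system by forward substitution for a right side of norm one. Young's convolution inequality bounds the joint norm of the blocks and padding by $\sum_{l\ge0}\rho^l=1/\lambda$. Cauchy–Schwarz gives $\|\mathbf w^{(M)}\|\le(1-\rho^2)^{-1/2}\le\lambda^{-1/2}$, and hence $|w^*|\le2/\lambda$. Therefore $\|\mathbf T^{-1}\|\le3/\lambda$. The spectrum of $\mathbf A=\mathbf T^T\mathbf T/4$ lies in $[1/\kappa,1]$, so the design is $(k,\kappa)$-spread.

For the actual right side $\mathbf c$, the solution has $\|\mathbf w^{(l)}\|=\frac12\sqrt\lambda\rho^l$ and
$$w^*=\tfrac12\rho^M\,\Gamma(g).$$
Thus $\|\mathbf w\|\le1$. By (8) and $\epsilon\le1/400$,
$$\rho^M\ge e^{-2\lambda M}\ge\sqrt\epsilon\ge20\epsilon.$$
An $\epsilon$-accurate prediction at the coordinate vector of $w^*$ therefore determines $\Gamma(g)$ within $1/10$.

**The simulation.** Each cell of the table determines exactly one row of $\mathbf T$. The other rows and all labels are independent of $g$. A machine can generate those other rows from its random string, at the times of independent rate-one Poisson processes, and merge them with the announcements. The merged rows are i.i.d. samples from the design.

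Suppose $n\le DR/2$. With probability $1-o(1)$, by time $R$ there are at least $n$ samples and at most $4NbR$ announcements. The machine runs the learner on the first $n$ samples. To supply the sample index, it needs only an $O(\log N)$-bit counter of announcements, since the other arrival times are in its random string.

The machine clips the resulting estimate to $[-1,1]$. For every table,
$$\mathbb E|\hat\Gamma-\Gamma(g)|\le\tfrac1{10}+\tfrac2{10}+o(1).$$
For large $N$, Theorem 5 now implies
$$S>N^{1/4-\gamma}-O(\log N)\qquad\text{or}\qquad n>\tfrac12DN^{1/(2b)}. \tag{9}$$

**The parameters.** Choose the largest $r$ satisfying (8).

For the first claim, take $\gamma=1/20$. If $\kappa_0$ and $D_0$ are large enough, then $r\ge\min\{hM_0/6,\ \frac12\log_2D\}$. Hence $N\ge\min\{\mathcal K,D\}^{1/288}$, which is as large as required, and (9) proves the claim.

For the second claim, apply the construction with $\gamma/2$ in place of $\gamma$. Every $r\le\log_2D$ has $M\le(2b+9)\log D/\log k$. This is at most $M_0$ when $\mathcal K\ge D^{C_\gamma}$ and $C_\gamma$ is large. Only the first condition in (8) then restricts $r$, so $N=\Omega(D/\log D)$. With $c_\gamma=1/(4b)$, the second alternative in (9) is excluded for large $D$, and the first gives $S\ge D^{1/4-\gamma}$. □
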